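\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ls}{\lambda_\sigma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Monotonicity and Global Convergence in Linear-width Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Wang, Engel, Sarwate, Dumitriu and Chiang: when the sample size, input dimension and width of a two-layer network are proportional, and the width ratio is large enough, gradient descent reaches zero loss at a geometric rate along a short path. The proof follows a single number, the smallest eigenvalue of the neural tangent kernel minus a multiple of the residual norm. Once this number is nonnegative, a gradient step cannot decrease it. Its positivity at initialization follows from a Hermite expansion, two variance computations and scalar concentration. The argument needs no confinement of the iterates to a ball, no matrix concentration inequality and no covering net. We recover the whole range of learning rates and all three conclusions of the theorem, and then deduce the invariance of the bulk spectra of the weight and kernel matrices.
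\end{abstract}

\section{Introduction}
The progress of gradient descent (GD) on a neural network is governed by the neural tangent kernel (NTK) \cite{jacot,du}: the training loss decays geometrically for as long as the smallest eigenvalue of this kernel stays away from zero. Wang, Engel, Sarwate, Dumitriu and Chiang \cite{source} studied the \emph{linear-width regime} (LWR), in which the sample size $n$, the input dimension $d$ and the width $h$ are proportional. Their main theorem \cite[Theorem 5.2]{source} states that GD on the hidden layer converges to a global minimum along a path of length $O(\sqrt n)$. It implies that training leaves the bulk spectra of the weights, the conjugate kernel (CK) and the NTK unchanged.

Their proof follows the standard plan. One chooses a ball around the initial weights, bounds the kernel from below on the whole ball, and shows that GD never leaves it. To carry this out they import a convergence theorem from \cite{os20}, an eigenvalue bound from \cite{wz}, and a norm bound for nonlinear random matrices from \cite{fw}. The ball serves only to protect one eigenvalue, which suggests the following question:
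\begin{center}
\emph{Can the smallest eigenvalue of the NTK be controlled without tracking where the weights are?}
\end{center}
It can, and none of the three imported results is needed. Our contributions are the following.
\begin{itemize}
\item Let $K$ be the NTK, $\ell$ the norm of the residual, and $L$ a Lipschitz constant of the Jacobian. We show that $\lmin(K)-5L\ell$ is \emph{nondecreasing} along GD if it starts out nonnegative. The one-step calculation that proves this also gives the rate and the path length (Lemma~\ref{lem:mono}).
\item We observe that at initialization it suffices to know $\lmin(K)$ up to $O(\sqrt{n/h})$, because the term $5L\ell$ is already of that order. A variance computation and Gaussian concentration give this accuracy, and the same two tools bound the initial loss (Lemma~\ref{lem:init}).
\item From these two lemmas we obtain the theorem of \cite{source} in full (Theorem~\ref{thm:main}), followed by its corollary on spectral invariance (Corollary~\ref{cor:bulk}).
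\end{itemize}
Section~\ref{sec:related} identifies the parts of the argument that come from earlier work.

\section{Additional Related Work}\label{sec:related}

\paragraph{Global Convergence of GD.}
The three conclusions of Theorem~\ref{thm:main} take the form introduced by Oymak and Soltanolkotabi \cite{os19,os20}, whose work is the closest to our deterministic lemma. They assume a lower bound for the Jacobian on a ball and keep GD inside it with a potential that combines the residual and the distance travelled. We retain their comparison between the length of a step and the decrease of the residual, an idea that goes back to \L{}ojasiewicz. Bounds on a ball also underlie \cite{liu,song,chatterjee} and the textbook treatment in \cite[Section 11.4]{pz}. Our potential contains the eigenvalue itself and does not refer to the initial point. We are not aware of an earlier statement of its monotonicity.

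\paragraph{Conditions at a Single Point.}
A hypothesis of the form $L\ell\lesssim\lmin(K)$ at the initial point is not new. It appears for underdetermined Newton methods in \cite{pt} and for gradient flow in \cite[Section 5]{bmr}, in both cases as a way of obtaining a bound on a ball. Passing such a condition from each iterate to the next is the pattern of Kantorovich's classical analysis of Newton's method. Our splitting of the new residual into a linear part and a Taylor remainder is the one used in \cite{pt}.

\paragraph{Smallest Eigenvalue of the NTK.}
Hermite expansions of the expected kernel, often combined with Gershgorin's theorem, are standard \cite{os20,nmm,wz}. We claim no novelty for that step, or for the Jacobian bounds, versions of which appear in \cite{os20,source}. The passage from the expected to the empirical kernel is made by matrix concentration in \cite{os20,wz}. We return to the cruder comparison in Frobenius norm used in \cite{du}. There it requires $h\gtrsim n^2$. Here $h\gtrsim n$ suffices, because the Gram matrix of the data has bounded operator norm. Gaussian concentration in the weights is a familiar tool for random features \cite{louart}.

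\section{Notation and Preliminaries}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The variable $z$ is standard normal. An event holds \emph{with high probability} if, for some $c>0$ and all large $n$, it fails with probability at most $\exp(-cn^{1/5})$.

\paragraph{Network and Training Process.}
Given inputs $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and labels $y\in\R^n$, put $\Xi=[\xi_1,\dots,\xi_n]:=X/\sqrt d$, $G:=\Xi^\top\Xi$ and $\rho_i:=\norm{\xi_i}$. The hidden layer is $W=[w_1,\dots,w_h]^\top\in\R^{h\times d}$, which we also regard as a vector in $\R^{hd}$. The output layer $v\in\R^h$ is not trained. The outputs $F(W)\in\R^n$ and the residual norm are
\[
F(W)_i:=\frac1{\sqrt h}\sum_{a=1}^h v_a\sigma(w_a^\top\xi_i),\qquad \ell(W):=\norm{y-F(W)}.
\]
Let $J(W)\in\R^{n\times hd}$ be the Jacobian of $F$. GD on the loss $\ell^2/(2n)$ with learning rate $\eta$ reads
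\begin{equation}\label{eq:gd}
W_{t+1}=W_t-\tau J(W_t)^\top\bigl(F(W_t)-y\bigr),\qquad \tau:=\eta/n .
\end{equation}

\paragraph{Kernel Matrices.}
The $i$-th row of $J(W)$ is $h^{-1/2}\bigl(v\odot\sigma'(W\xi_i)\bigr)\otimes\xi_i$. Hence the NTK is
\begin{equation}\label{eq:ntk}
K(W):=J(W)J(W)^\top=\frac1h\sum_{a=1}^h v_a^2D_aGD_a,\qquad D_a:=\diag\bigl(\sigma'(\Xi^\top w_a)\bigr).
\end{equation}
We write $K_t:=K(W_t)$, and $K^{\CK}_t:=\frac1h\sigma(W_t\Xi)^\top\sigma(W_t\Xi)$ for the CK.

\paragraph{Standard Facts.}
The proof of the theorem uses the following three textbook facts.
\begin{enumerate}
\item[(F1)] If $g$ has independent standard normal entries and $\psi$ is $\Lambda$-Lipschitz, then $\P(|\psi(g)-\E\psi(g)|>\Lambda\zeta)\le2e^{-\zeta^2/2}$ for $\zeta>0$ \cite[Theorem 5.6]{blm}. If $g$ is a $d\times n$ matrix, then $\E\norm g\le\sqrt d+\sqrt n$ \cite[Theorem 7.3.1]{vershynin}.
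\item[(F2)] An average of $N$ independent variables with sub-exponential norms at most $B$ differs from its mean by more than $\zeta\in(0,1]$ with probability at most $2e^{-cN\zeta^2}$, where $c=c(B)>0$. Bounded variables and products of two sub-Gaussian variables are sub-exponential \cite[Sections 2.7--2.8]{vershynin}.
\item[(F3)] The normalized Hermite polynomials $H_k$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. For $w\sim\mathcal N(0,I_d)$ and unit vectors $u,u'$, we have $\E[H_k(w^\top u)H_l(w^\top u')]=\mathbf 1_{k=l}\langle u,u'\rangle^k$ \cite[Section 11.2]{odonnell}.
\end{enumerate}

\section{Global Convergence for Linear-width Networks}\label{sec:results}
We work in the setting of \cite[Theorem 5.2]{source}.

\begin{assumption}[LWR]\label{ass:lwr}
As $n\to\infty$, we have $n/d\to\gamma_1\in(0,\infty)$ and $h/d\to\gamma_2\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Activation]\label{ass:act}
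The function $\sigma$ is twice differentiable and not linear, $|\sigma'|\le\ls$ and $|\sigma''|\le\ls$ everywhere, and $\E\sigma(z)=0$.
\end{assumption}

\begin{assumption}[Data and initialization]\label{ass:data}
The data $(X,y)$, the vector $v$ and the matrix $W_0$ are independent, and $X$ and $W_0$ have independent standard normal entries. The labels are $y_i=f^*(x_i)+\varepsilon_i$, where $f^*$ is $\ls$-Lipschitz with $\E f^*(x_1)=O(1)$, and the $\varepsilon_i$ are independent copies of a centered sub-Gaussian variable. The $v_a$ are independent and centered, $|v_a|\le1$, and $\E\norm v^2\ge\nu h$ for a constant $\nu>0$.
\end{assumption}

We have spelled out two normalizations that are implicit in \cite{source}. The bound on $\E f^*(x_1)$ is needed there for the estimate $\norm y=O(\sqrt n)$. The existence of $\nu$ is forced by the lower bound on $\lmin(K_0)$ used there, since $\norm{K_0}\le\ls^2\norm G\norm v^2/h$. For random signs, $\nu=1$. We now define
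\[
\beta:=2\ls(1+\sqrt{\gamma_1}),\qquad L:=\frac{2\beta}{\sqrt h},\qquad
\kappa:=\sum_{k\ge2}\bigl(\E[\sigma'(z)H_k(z)]\bigr)^2\le\ls^2 .
\]
Note that $\kappa>0$. Otherwise $\sigma'$ would be affine and bounded, hence constant, and $\sigma$ would be linear.

\subsection{A Monotone Quantity}
Write $s=\lmin(K)^{1/2}$. To first order, a gradient step of length $\Delta$ lowers $\ell$ by at least $s\Delta$, and it lowers $s^2$ by at most $2Ls\Delta$. The same product $s\Delta$ occurs in both bounds, so the eigenvalue can fall only in proportion to the residual. The next lemma makes this rigorous for steps of full size. It is deterministic and holds for any constants $\beta,L>0$.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $F:\R^{h\times d}\to\R^n$ be any differentiable map whose Jacobian satisfies $\norm{J(W)}\le\beta$ and $\norm{J(W)-J(W')}\le L\norm{W-W'}_F$ for all $W,W'$. Define
\[
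\Phi(W):=\lmin\bigl(J(W)J(W)^\top\bigr)-5L\,\ell(W).
\]
If $0<\tau\le\beta^{-2}$ and $\Phi(W_0)\ge m^2$ for some $m\ge0$, then $\Phi(W_t)$ is nondecreasing along \eqref{eq:gd}, and for all $t\in\N$,
\begin{equation}\label{eq:step}
\ell(W_t)-\ell(W_{t+1})\ \ge\ \tfrac25\,m\norm{W_{t+1}-W_t}_F\ \ge\ \tfrac25\,\tau m^2\,\ell(W_t).
\end{equation}
\end{lemma}

The second lemma supplies the hypotheses of the first for our network.

\begin{lemma}[Initialization]\label{lem:init}
Under Assumptions~\ref{ass:lwr}--\ref{ass:data}, there is a constant $C_0$, independent of $\gamma_2$, such that with high probability
\begin{gather}
\norm{J(W)}\le\beta,\qquad\norm{J(W)-J(W')}_F\le L\norm{W-W'}_F\qquad\text{for all }W,W',\label{eq:jac}\\
\ell(W_0)\le C_0\sqrt n,\qquad\lmin(K_0)\ge\nu\kappa-5\beta^2\sqrt{n/h}-o(1),\label{eq:init}
\end{gather}
where the $o(1)$ term is deterministic.
\end{lemma}

\subsection{Convergence and Invariant Bulk Spectra}
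Lemma~\ref{lem:init} gives $5L\ell(W_0)=O(\sqrt{n/h})$, so $\Phi(W_0)$ is positive once $\gamma_2$ is a large enough constant. This yields the main result.

\begin{theorem}[Global convergence]\label{thm:main}
Under Assumptions~\ref{ass:lwr}--\ref{ass:data}, for every $\alpha>0$ there is $\gamma^*>0$ such that, whenever $\gamma_2\ge\gamma^*$, the following statements hold with high probability.
\begin{enumerate}
\item[(i)] If $4\alpha^2<\nu\kappa$, then $\lmin(K_0)\ge4\alpha^2$.
\item[(ii)] If $\lmin(K_0)\ge4\alpha^2$, then for all $0<\eta\le\frac{n}{4\ls^2(1+\sqrt{\gamma_1})^2}$ and all $t\in\N$,
\begin{align}
&\ell(W_t)\le\Bigl(1-\frac{\eta\alpha^2}{2n}\Bigr)^t\ell(W_0),\label{eq:rate}\\
&\frac\alpha2\norm{W_t-W_0}_F+\ell(W_t)\le\ell(W_0),\label{eq:dist}\\
&\sum_{j=0}^\infty\norm{W_{j+1}-W_j}_F\le\frac{2\ell(W_0)}\alpha.\label{eq:path}
\end{align}
\end{enumerate}
\end{theorem}

In \cite{source}, $\alpha$ is a constant for which $\lmin(K_0)\ge4\alpha^2$ with probability tending to one. Part (ii) applies to every such constant. Part (i) proves that such constants exist. For $\nu=1$ its threshold $\kappa$ is at least the one quoted in \cite{source}, which is the same sum restricted to $k\ge3$. The rate \eqref{eq:rate} is that of \cite[Theorem 5.2]{source}. That theorem has the weaker constants $\alpha/4$ and $4/\alpha$ in \eqref{eq:dist} and \eqref{eq:path}, and its statement also asks for $\eta<\alpha^2n/2$. It is therefore contained in Theorem~\ref{thm:main}. For completeness we also derive \cite[Corollary 5.3]{source}, by the same perturbation argument as in that paper.

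\begin{corollary}\label{cor:bulk}
In the setting of Theorem~\ref{thm:main}, let $4\alpha^2<\nu\kappa$, $\gamma_2\ge\gamma^*$ and $0<\eta\le n/\beta^2$. There is a constant $R$ such that with high probability, for all $t\in\N$,
\[
\tfrac1{\sqrt d}\norm{W_t-W_0}_F\le R,\qquad\norm{K_t^{\CK}-K_0^{\CK}}_F\le R,\qquad\norm{K_t-K_0}_F\le R .
\]
For each of $\frac1hW_t^\top W_t$, $K^{\CK}_t$ and $K_t$, the $2$-Wasserstein distance between the empirical spectral distributions at times $t$ and $0$ tends to zero almost surely, uniformly in $t$. In particular, training does not change the limiting spectra.
\end{corollary}

All proofs are in Appendix~\ref{app}.

\section{Discussions and Future Directions}
Table~\ref{tab} compares the two proofs. The simplification has two sources. First, the inequality $\Phi\ge0$ both bounds the Taylor remainder of a step and is preserved by that step, so the distance bound \eqref{eq:dist} becomes a conclusion that the proof never uses. Second, the Jacobian bounds \eqref{eq:jac}, which the dynamics require anyway, make both terms of $\Phi$ Lipschitz functions of the Gaussian matrix $W_0$. Only their expectations remain to be estimated.

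\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{source} & This paper\\
\midrule
NTK during training & Uniform bound on a ball & One-step monotonicity\\
Rate and path length & \cite[Theorem 6.10]{os20} & The same calculation\\
Initial NTK & \cite[Theorem 2.9]{wz} (Hermite, matrix concentration) & Hermite, a variance and (F1)\\
Initial loss & \cite[Lemma D.4]{fw}, Hoeffding's inequality and a net & A variance and (F1)\\
\bottomrule
\end{tabular}
\caption{\small Ingredients of the two proofs of global convergence. Both also use elementary bounds on the Jacobian and on the data.}\label{tab}
\end{table}

\paragraph{Limitations.}
The eigenvalue bound in \eqref{eq:init} is informative only for large $\gamma_2$. This is all that the theorem needs, but the bound of \cite{wz} holds at much smaller widths. Experiments in \cite{source} suggest that convergence persists for small $\gamma_2$, for stochastic gradients, and when both layers are trained. We do not prove these extensions.

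\appendix
\section{Proofs of Results in Section~\ref{sec:results}}\label{app}

\subsection{Analysis of One Gradient Step}
\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The function $s(W):=\min_{\norm u=1}\norm{J(W)^\top u}$ is $L$-Lipschitz, and $\Phi=s^2-5L\ell$. Consider one step from a point $W$ with $\Phi(W)\ge m^2$, and mark values after the step by $+$. We may assume $\ell>0$, since otherwise $W$ does not move. Put $r:=F(W)-y$, $g:=J^\top r$ and $q:=\tau\norm g^2/\ell$. The step has length $\Delta=\tau\norm g$. From $s\ell\le\norm g\le\beta\ell$ and $\tau\beta^2\le1$ we get
\[
\Delta\ge\tau s\ell,\qquad s\Delta\le q\le\ell .
\]
The linearized residual satisfies
\[
\norm{r-\tau Jg}^2=\ell^2-2\tau\norm g^2+\tau^2\norm{Jg}^2\le\ell^2-q\ell\le(\ell-q/2)^2 .
\]
By Taylor's formula, the true residual differs from $r-\tau Jg$ by at most $\frac12L\Delta^2=\frac12L\tau\ell q$. This is at most $q/10$, because $\Phi\ge0$ gives $5L\ell\le s^2\le1/\tau$. Hence
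\[
\ell-\ell_+\ge\tfrac25q\ge\tfrac25s\Delta,
\qquad\text{and so}\qquad
s^2-s_+^2\le2s(s-s_+)\le2Ls\Delta\le5L(\ell-\ell_+).
\]
The second chain says that $\Phi_+\ge\Phi$, so the argument applies at every step. The first chain, together with $s\ge m$ and $\Delta\ge\tau m\ell$, gives \eqref{eq:step}.
\end{proof}

\subsection{Estimates at Initialization}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\delta:=d^{-2/5}$, and take $n$ large enough that $\delta\le1/2$. With high probability,
\begin{equation}\label{eq:good}
\ls\norm\Xi\le\beta,\quad
\max_{i,j}|G_{ij}-\mathbf 1_{i=j}|\le\delta,\quad
\norm y\le C_y\sqrt n,\quad
\Bigl|\sum_av_a\Bigr|\le\frac{\sqrt h}\delta,\quad
\frac{\norm v^2}h\ge\nu-\delta,
\end{equation}
where $C_y$ depends only on $\ls$, the bound on $\E f^*(x_1)$ and the noise distribution. The first bound is (F1) for $\norm X$ with $\zeta=\sqrt d$. The other four are (F2) with $\zeta=\delta$, $1$, $(\delta\sqrt h)^{-1}$ and $\delta$, respectively. For the second we take a union bound over the $n^2$ entries, noting that $d\delta^2=d^{1/5}$. For the third we apply (F2) to the squares of the $\varepsilon_i$ and of the $f^*(x_i)$, the latter being sub-Gaussian by (F1).

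Fix $(X,y,v)$ satisfying \eqref{eq:good}; all expectations below are conditional on them. Note that $\rho_i^2\le2$ and $|\rho_i-1|\le|\rho_i^2-1|\le\delta$.

\medskip\noindent\emph{Jacobian.}
Each matrix $D_aGD_a$ in \eqref{eq:ntk} has norm at most $\beta^2$, so $\norm{J(W)}\le\beta$. Summing over the rows of the Jacobian gives
\[
\norm{J(W)-J(W')}_F^2\le\frac1h\sum_i\rho_i^2\norm{\sigma'(W\xi_i)-\sigma'(W'\xi_i)}^2
\le\frac{2\ls^2}h\norm{(W-W')\Xi}_F^2\le L^2\norm{W-W'}_F^2 .
\]
This proves \eqref{eq:jac}. Consequently $\ell$ is $\beta$-Lipschitz and $\lmin(K)$ is $2\beta L$-Lipschitz. By (F1) with $\zeta=\sqrt n$, outside an event of probability $4e^{-n/2}$,
\begin{equation}\label{eq:conc}
\ell(W_0)\le\E\ell(W_0)+\beta\sqrt n,\qquad\lmin(K_0)\ge\E\lmin(K_0)-4\beta^2\sqrt{n/h}.
\end{equation}

\medskip\noindent\emph{Loss.}
Since $\E\sigma(z)=0$, we have $|\E\sigma(\rho_iz)|\le\ls|\rho_i-1|\le\ls\delta$. Thus $|\E F(W_0)_i|\le\ls$ by the fourth bound in \eqref{eq:good}. The neurons are independent, so $F(W_0)_i$ has variance at most $\E(\sigma(\rho_iz)-\sigma(0))^2\le2\ls^2$. Hence $\E\ell(W_0)\le(C_y+\sqrt3\,\ls)\sqrt n$, and the first half of \eqref{eq:init} holds with $C_0:=C_y+\sqrt3\,\ls+\beta$.

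\medskip\noindent\emph{Kernel.}
By \eqref{eq:ntk}, $K_0$ is a sum of $h$ independent matrices, each of Frobenius norm at most $\beta^2\sqrt n/h$. Their variances add, so $\E\norm{K_0-\E K_0}_F^2\le\beta^4n/h$. Therefore
\begin{equation}\label{eq:var}
\E\lmin(K_0)\ge\lmin(\E K_0)-\beta^2\sqrt{n/h}.
\end{equation}
To bound $\E K_0$, put $u_i:=\xi_i/\rho_i$ and expand $\phi_i(z):=\rho_i\sigma'(\rho_iz)=\sum_kc_{ik}H_k(z)$. By (F3),
\[
(\E K_0)_{ij}=\frac{\norm v^2}h\sum_{k\ge0}c_{ik}c_{jk}\langle u_i,u_j\rangle^{k+1}.
\]
The $k$-th term of the sum is the Gram matrix of the vectors $c_{ik}u_i^{\otimes(k+1)}$. Hence $\E K_0\succeq\frac{\norm v^2}hM$, where $M$ is the sum over $k\ge2$ only. For $i\ne j$, we have $|\langle u_i,u_j\rangle|\le2\delta$, and the Cauchy--Schwarz inequality gives
\[
|M_{ij}|\le\norm{\phi_i}_{L^2}\norm{\phi_j}_{L^2}(2\delta)^3\le16\ls^2\delta^3 .
\]
On the diagonal, $\sqrt{M_{ii}}$ and $\sqrt\kappa$ are the norms of the projections of $\phi_i$ and $\sigma'$ onto the closed span of $\{H_k\}_{k\ge2}$. They differ by at most $\norm{\phi_i-\sigma'}_{L^2}\le2\ls\delta$, so $M_{ii}\ge\kappa-4\ls^2\delta$. Since $n\delta^3\to0$, Gershgorin's theorem gives
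\[
\lmin(M)\ge\kappa-4\ls^2\delta-16\ls^2n\delta^3=\kappa-o(1).
\]
Thus $\lmin(\E K_0)\ge\nu\kappa-o(1)$. With \eqref{eq:conc} and \eqref{eq:var}, this proves the second half of \eqref{eq:init}.
\end{proof}

\subsection{Global Convergence Under LWR}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\gamma^*$ so large that $10\beta C_0\sqrt{\gamma_1/\gamma^*}<2\alpha^2$. If $4\alpha^2<\nu\kappa$, require also that $5\beta^2\sqrt{\gamma_1/\gamma^*}<\nu\kappa-4\alpha^2$. We work on the event of Lemma~\ref{lem:init} with $n$ large, and recall that $n/h\to\gamma_1/\gamma_2\le\gamma_1/\gamma^*$. Part (i) is then immediate from \eqref{eq:init}.

In part (ii) we have $\tau\le\beta^{-2}$ and $\Phi(W_0)\ge4\alpha^2-10\beta C_0\sqrt{n/h}\ge2\alpha^2$. Lemma~\ref{lem:mono} therefore applies with $m=\frac54\alpha$, and gives
\[
\ell(W_t)-\ell(W_{t+1})\ \ge\ \frac\alpha2\norm{W_{t+1}-W_t}_F\ \ge\ \frac{\eta\alpha^2}{2n}\,\ell(W_t).
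\]
Here $\eta\alpha^2/(2n)<1$ because $4\alpha^2\le\beta^2$. Comparing the outer terms and iterating yields \eqref{eq:rate}. Summing the first inequality over $t$ yields \eqref{eq:dist} and \eqref{eq:path}.
\end{proof}

\subsection{Invariance of the Bulk Spectra}
\begin{proof}[Proof of Corollary~\ref{cor:bulk}]
All bounds below hold with high probability and uniformly in $t$. By \eqref{eq:init} and \eqref{eq:dist}, $\norm{W_t-W_0}_F\le2C_0\sqrt n/\alpha$. Each of the three matrices has the form $B_t^\top B_t$, where $B_t$ is $W_t/\sqrt h$, $\sigma(W_t\Xi)/\sqrt h$ or $J(W_t)^\top$. In each case $B_t$ is an $O(h^{-1/2})$-Lipschitz function of $W_t$ in Frobenius norm, so $\norm{B_t-B_0}_F=O(1)$. Provided that $\norm{B_0}=O(1)$, we get
\[
\norm{B_t^\top B_t-B_0^\top B_0}_F\le\bigl(2\norm{B_0}+\norm{B_t-B_0}_F\bigr)\norm{B_t-B_0}_F=O(1).
\]
By the Hoffman--Wielandt inequality, the left side bounds the Euclidean distance between the two ordered lists of eigenvalues. The Wasserstein distance is therefore $O(n^{-1/2})$, and the Borel--Cantelli lemma gives almost sure convergence.

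It remains to check that $\norm{B_0}=O(1)$. For the weights this is (F1), and for the NTK it is \eqref{eq:jac}. For $B_0=\sigma(W_0\Xi)/\sqrt h$, fix $X$ with $\ls\norm\Xi\le\beta$. For unit vectors $p\in\R^h$ and $p'\in\R^n$, the function $W_0\mapsto p^\top B_0p'$ is $\beta/\sqrt h$-Lipschitz. The two unit spheres have $\frac14$-nets of sizes at most $9^h$ and $9^n$, and the norm of a matrix is at most twice the maximum of its bilinear form over these nets \cite[Sections 4.2 and 4.4]{vershynin}. So (F1) with $\zeta=3\sqrt{n+h}$ and a union bound give
\[
\norm{B_0-\E[B_0\mid X]}\le6\beta\sqrt{1+n/h}.
\]
Every row of $\E[B_0\mid X]$ equals $h^{-1/2}(\E_z\sigma(\rho_iz))_{i\le n}$, so this matrix has norm at most $\ls T$, where $T:=(\sum_i(\rho_i-1)^2)^{1/2}$. Finally, $T$ is a $d^{-1/2}$-Lipschitz function of $X$, and $\E T^2\le n\,\E(\rho_1^2-1)^2=2n/d$. Hence $T=O(1)$ by (F1) with $\zeta=\sqrt d$.
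\end{proof}

\end{document}
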